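\documentclass[pra,aps,twocolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{One estimator dominates maximum likelihood tomography\\ in every unitarily invariant norm}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Maximum likelihood estimation (MLE) of a quantum state is known to be inadmissible for mean squared error, relative entropy and infidelity. Ferrie and Blume-Kohout asked whether it is also inadmissible for \emph{trace distance}. We prove that it is, in every dimension and for every informationally complete set of finite-outcome measurements, once the sample is large enough. In fact, a \emph{single} estimator dominates MLE in all unitarily invariant norms and in mean squared error. On any prescribed compact set of rank-deficient states for which every outcome is possible, it removes a fixed fraction of the risk, however large the sample. The same holds for constrained and projected least squares. The proof also gives inadmissibility for any one norm, including the diamond norm in process tomography. Examples show that a sample size threshold is necessary, and that neither the reporting of pure states nor hedging explains the effect.
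\end{abstract}

\maketitle

\noindent\textbf{Introduction:} A tomographic experiment ends with a choice of estimator, which turns the observed counts into a density matrix. The usual choices are maximum likelihood estimation (MLE) \cite{Hradil,James} and versions of least squares that enforce positivity \cite{Smolin,Guta}. A minimal test of such a choice is \emph{admissibility}: no competitor should be at least as accurate at every state and more accurate at some state.

Ferrie and Blume-Kohout \cite{FBK} found that MLE fails this test for infidelity and for Bregman divergences, which include mean squared error and relative entropy. Their criterion is qualitative. It applies when an estimator returns two different pure states and a mixed state on datasets that exclude the same true states. They left open the case of trace distance, the quantity that governs how well two states can be told apart. Later decision-theoretic studies have dealt with Bregman divergences \cite{Quadeer} and with the admissibility of measurements under quadratic loss \cite{Salmon}. We know of none that answers this question.

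Classical statistics does not suggest a clear answer. Estimators that reach the boundary of a restricted parameter space are typically inadmissible for squared error and certain other convex losses \cite{Sackrowitz,Charras}. But the scalar analogue of trace distance is absolute error, and for that loss the MLE of a bounded normal mean is \emph{admissible} \cite{Iwasa}. The MLE of a nonnegative normal mean is generalized Bayes \cite{Kucerovsky}. The difference is that a posterior median, unlike a posterior mean, can lie on the boundary while the posterior extends into the interior.

Here we show that quantum MLE is inadmissible for trace distance at all sufficiently large sample sizes. The result goes beyond Ref.~\cite{FBK} in two further ways. One competitor wins for a whole family of losses, which contains all Schatten norms and mean squared error. And its relative advantage at rank-deficient states does not fade as data accumulate.

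\medskip
\noindent\textbf{Background:} A \emph{design} is a finite list of finite-outcome POVMs $\{E_{jk}\}_{k\ge0}$ on $\mathbb C^d$, with $d\geq2$ and all $E_{jk}\ne0$. Each POVM is measured on $N$ copies of $\rho$, and may appear in the list more than once. We assume informational completeness, meaning that the probabilities $p_{jk}=\Tr(\rho E_{jk})$ determine $\rho$.

We identify $\rho$ with the vector $(p_{jk})_{j,\,k\ge1}\in\RR^m$, dropping the redundant outcome $k=0$ of each POVM. The states then form a compact convex set $S\subset\RR^m$, and the traceless Hermitian matrices form a subspace $V$. A dataset is the corresponding vector $f\in\RR^m$ of frequencies, and an estimator is a map $f\mapsto\hat\rho(f)\in S$. We write $|\cdot|$ for the Euclidean norm on $\RR^m$.

Call a state \emph{regular} if all its probabilities, including those with $k=0$, are positive. All full-rank states and almost all pure states are regular. Stirling's formula shows that, uniformly on compact sets of regular states,
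\begin{equation}\label{eq:stirling}
\Pr(f|\rho)\asymp N^{-m/2}\quad\text{if }|f-\rho|=O(N^{-1/2}).
\end{equation}

The MLE maximizes $\Pr(f|\rho)$ over $S$, with ties broken arbitrarily. Given an inner product on $\RR^m$, let $\Pi_C$ be the nearest-point map onto a closed convex set $C$. We call $\Pi_Sf$ a \emph{projection estimator}. Constrained least squares with fixed weights is one example. Another is projected least squares, which follows linear inversion by Hilbert-Schmidt projection. It corresponds to the squared norm $\Tr(Px)^2+|x-Px|^2$, where $P$ is the linear projection onto $V$ that performs the inversion.

Fix $Q\ge1$, and let $\Lambda$ be the family of losses
\[
L(v)=\|v\|^q,\qquad v\in V,\quad 1\le q\le Q,
\]
where $\|\cdot\|$ is any unitarily invariant norm, scaled to equal $1$ on rank-one projectors. For $Q=2$ this family contains mean squared error and twice the trace distance. All these norms lie between the operator norm and the trace norm, so there is a $\kappa\geq1$ with
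\[
|v|/\kappa\le\|v\|\le\kappa|v|\qquad(v\in V).
\]
By the Arzel\`a-Ascoli theorem, $\Lambda$ is compact under locally uniform convergence. The exponent $q$ depends continuously on $L$. The \emph{risk} is
\[
R_L(\rho,\hat\rho)=\sum_f\Pr(f|\rho)\,L(\hat\rho(f)-\rho).
\]
One estimator \emph{dominates} another if its risk is nowhere larger and somewhere smaller. A dominated estimator is \emph{inadmissible}. Domination for many losses at once has been studied classically by Hwang \cite{Hwang}.

\medskip
\noindent\textbf{Main result:} We show that MLE can be improved near any regular point of the boundary of $S$, at no cost anywhere else and for all losses in $\Lambda$ together.

\begin{theorem}\label{thm:main}
Fix an informationally complete design, $Q\geq1$, and a nonempty compact set $K$ of regular rank-deficient states. Let $\hat\rho$ be the MLE or a projection estimator. There are $c>0$ and $N_0$ such that, for each $N\ge N_0$, one estimator $\tilde\rho$ satisfies the following for all $L\in\Lambda$.
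\begin{enumerate}
\item[(a)] $R_L(\rho,\tilde\rho)\le R_L(\rho,\hat\rho)$ at every state $\rho$, with strict inequality at every regular state.
\item[(b)] $R_L(\rho,\tilde\rho)\le(1-c)R_L(\rho,\hat\rho)$ at every state within distance $N^{-1/2}$ of $K$.
\end{enumerate}
In particular, $\hat\rho$ is inadmissible for trace distance.
\end{theorem}

\noindent\emph{Remark:} The proof is by contradiction. If no improvement exists, then $\hat\rho$ is nearly Bayes for some prior on pairs (state, loss). We magnify a neighborhood of a boundary state by $\sqrt N$ and show that these priors converge to a prior for a Gaussian problem. We then show that no such limiting prior exists. Passing from priors to generalized Bayes limits follows Sacks \cite{Sacks} and Brown \cite{Brown}. Here the main work is to control the mass at distant states when the Bayes rule is not a posterior mean (Lemma~\ref{lem:compact}), and to rule out the limit for nonsmooth losses (Lemma~\ref{lem:half}).

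The proof needs five lemmas. For a regular state $\sigma$, let $F$ be the Jacobian at $\sigma$ of the log-odds map $\rho\mapsto(\log(p_{jk}/p_{j0}))_{j,\,k\ge1}$ on $\RR^m$. This is the multinomial Fisher matrix, which is positive definite. Put $\ip xy=x\cdot Fy$. The first lemma is the familiar local description of constrained MLE \cite{Chernoff,Scholten}.

\begin{lemma}\label{lem:local}
(i) $|\hat\rho(f)-\rho|=O(|f-\rho|)$, uniformly in $f$ and in states $\rho$ near $K$. (ii) Let $\sigma\in K$. For a suitable inner product, $\hat\rho(f)=\Pi_Sf+o(N^{-1/2})$ whenever $N\to\infty$, $f\to\sigma$ and $\mathrm{dist}(f,S)=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
For a projection estimator, (i) holds because $\Pi_S$ is Lipschitz and fixes $\rho$, and (ii) is trivial. The MLE minimizes $\KL(f\|\cdot)$, the classical relative entropy summed over the POVMs. The Pinsker and $\chi^2$ bounds give
\[
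\tfrac12|f-\hat\rho|^2\le\KL(f\|\hat\rho)\le\KL(f\|\rho)=O(|f-\rho|^2),
\]
which proves (i). For (ii), use $\ip\cdot\cdot$, with norm $|\cdot|_F$. Taylor expansion gives $2\KL(f\|p)=(1+o(1))|f-p|_F^2$ as $f,p\to\sigma$. By (i), this applies to $p=\hat\rho$ as well as $p=\Pi_Sf$. Since $S$ is convex,
\[
|\hat\rho-\Pi_Sf|_F^2\le|f-\hat\rho|_F^2-|f-\Pi_Sf|_F^2\le o(1/N).\qedhere
\]
\end{proof}

Fix $\sigma\in K$ and the inner product in (ii), which defines $\Pi$ from now on. Put $\varphi(x)=e^{-\ip xx/2}$. Let $C\subseteq V$ be closed and convex with $0\in C$. A \emph{certificate} for $C$ is a nonzero Borel measure $\pi(d\theta,dL)$ on $C\times\Lambda$ such that $\int\varphi(x-\theta)\,d\pi<\infty$ and
\begin{equation}\label{eq:cert}
\int[L(v-\theta)-L(\Pi_Cx-\theta)]\,\varphi(x-\theta)\,d\pi\ge0
\end{equation}
for all $x\in\RR^m$ and $v\in C$. In words, $\Pi_C$ is a generalized Bayes estimator of a Gaussian mean. Translating a certificate gives a certificate for the translated set.

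To treat all exponents $q$ together, set
\[
\omega=(1+|\theta|)^{q-1},\qquad \ell(v)=L(v-\theta)/\omega .
\]
The function $\ell$ is convex, and it is Lipschitz on bounded sets of $v$, uniformly in $(\theta,L)$. A \emph{normalized certificate} is the probability measure $\nu\propto\omega\varphi(\theta)\pi$. It has all exponential moments, and \eqref{eq:cert} becomes
\begin{equation}\label{eq:cert2}
\int[\ell(v)-\ell(\Pi_Cx)]\,e^{\ip x\theta}\,d\nu\ge0 .
\end{equation}

We will take limits of two types of sequence. Convergence $C_n\to C$ means pointwise convergence of the distance functions. Every sequence of closed convex sets containing $0$ has a convergent subsequence, along which $\Pi_{C_n}\to\Pi_C$ locally uniformly.

\emph{Type I (finite samples).} Let $N=N_n\to\infty$, $\eps=N^{-1/2}$, and $\sigma_n\in K$ with $\sigma_n\to\sigma$. Let $f^\circ$ be the dataset obtained by rounding each coordinate of $\sigma_n$ down to a multiple of $1/N$. Introduce local coordinates by
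\begin{gather*}
\rho=\sigma_n+\eps\theta,\qquad \theta\in C_n=(S-\sigma_n)/\eps,\\
f=f^\circ+\eps x,\qquad \hat\rho(f)=\sigma_n+\eps\delta_n(x).
\end{gather*}
Here $x\in\eps\ZZ^m$. For large $n$, all lattice points in a given bounded set are datasets. For regular $\rho$,
\begin{equation}\label{eq:lik}
\Pr(f|\rho)=\Pr(f^\circ|\rho)\,w_n(x)\,e^{x\cdot\xi},
\end{equation}
where $w_n(x)=\Pr(f|\sigma_n)/\Pr(f^\circ|\sigma_n)$, and $\eps\xi$ is the log-odds vector of $\rho$ minus that of $\sigma_n$. Note that $\xi-F\theta\to0$ uniformly for bounded $\theta$. Let $\nu_n$ be a finitely supported probability measure on pairs $(\theta,L)$ with $\rho$ regular, and define the regret
\begin{equation}\label{eq:regret}
\Gamma_n(x)=\sup_{v\in C_n}\int[\ell(\delta_n(x))-\ell(v)]\,e^{x\cdot\xi}\,d\nu_n\ \ge0 .
\end{equation}
We say that $(\nu_n)$ has type I if, for every $B$,
\begin{equation}\label{eq:small}
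\eps^m\sum_{x\in\eps\ZZ^m,\ |x|_\infty\le B}\Gamma_n(x)\to0 .
\end{equation}

\emph{Type II (Gaussian).} Each $\nu_n$ is a normalized certificate for some set $C_n$. In this case we put $\xi=F\theta$ and $\delta_n=\Pi_{C_n}$, so that $\Gamma_n\equiv0$.

\begin{lemma}\label{lem:compact}
Let $(\nu_n)$ have type I or II, with $C_n\to C$. Then $\limsup_n\int e^{r|\theta|}d\nu_n<\infty$ for every $r$, and a subsequence converges weakly to a normalized certificate for $C$.
\end{lemma}

\begin{proof}
In both cases $\delta_n-\Pi_C\to0$ uniformly on bounded sets. For type I this follows from Lemma~\ref{lem:local}(ii) and $|f^\circ-\sigma_n|=O(\eps^2)$.

Put $M(x)=\int e^{x\cdot\xi}d\nu_n$, and let $\EE_x$ and $\Var_x$ refer to the posterior $e^{x\cdot\xi}\nu_n/M(x)$. Fix an axis-parallel unit cube $U\subset\RR^m$. Steps 1--3 show that, for large $n$, some $x\in U$ has $M(x)\lesssim1$. Constants implied by $\lesssim$ may depend on $U$, but not on $n$.

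\emph{Step 1: monotone statistics.} For type I, let $\alpha=(j,k,l)$ range over ordered pairs of distinct outcomes of one POVM. Let $z_\alpha\in\{0,\pm1\}^m$ be the vector that moves one count from outcome $l$ to outcome $k$, and put
\[
g_\alpha=\frac{p_{jk}}{p_{jk}+p_{jl}},\qquad G_\alpha=\frac{g_\alpha(\rho)-g_\alpha(\sigma_n)}{\eps}.
\]
For type II, let the $z_\alpha$ be the coordinate vectors and put $G=\xi$. In both cases
\begin{equation}\label{eq:compare}
|\theta-\theta'|\lesssim|G-G'|,\quad |G|\lesssim|\theta|,\quad |G|\lesssim|\xi| .
\end{equation}
This is clear for type II. For type I, the first bound follows from the identity (with $j$ suppressed)
\[
p_k-p'_k=\sum_{l\ne k}(g_{kl}-g'_{kl})(p_k+p_l)(p'_k+p'_l).
\]
The second holds because $g_\alpha$ is bounded, and smooth near $K$. The third holds because $g_\alpha$ is a Lipschitz function of $\log(p_{jk}/p_{jl})$.

Let $u_\alpha(x)=\EE_xG_\alpha$ and $W_\alpha(x)=\Var_xG_\alpha$. We claim that, on $U$,
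\begin{equation}\label{eq:mono}
u_\alpha(x+\eps z_\alpha)-u_\alpha(x)\ge\tfrac\eps2W_\alpha(x),\quad |u_\alpha|\le1/\eps .
\end{equation}
For type II we are free to choose $\eps$ as small as we like for each $n$. Here $\partial_\alpha u_\alpha=W_\alpha$, and $W_\alpha$ is continuous and either zero everywhere or positive everywhere. So \eqref{eq:mono} holds for small $\eps$.

For type I, the step $\eps z_\alpha$ reweights the posterior by $g/(1-g)$, where $g=g_\alpha$. The two posteriors can therefore be written as $(1-g)\lambda/(1-\bar g)$ and $g\lambda/\bar g$, where $\lambda$ is a probability measure and $\bar g=\EE_\lambda g$. Their means of $g$ differ by
\[
\frac{\Var_\lambda g}{\bar g(1-\bar g)}\ge\EE_x(g-\bar g)^2\ge\Var_xg .
\]
Rescaling, and using $0<g<1$, gives \eqref{eq:mono}.

\emph{Step 2: most posteriors are narrow.} Call a point $x\in U\cap\eps\ZZ^m$ \emph{$\alpha$-rough} if $W_\alpha>A(1+|u_\alpha|)^{3/2}$ there, where $A$ is a constant to be chosen. Along a lattice line in direction $z_\alpha$, the function $u_\alpha$ is nondecreasing. At an $\alpha$-rough point it increases by at least $\frac12\eps A(1+|u_\alpha|)^{3/2}$. For small $\eps$ this amount is at most $1+|u_\alpha|$, because $|u_\alpha|\le1/\eps$. Hence the quantity
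\[
\int_0^{u_\alpha}(1+|s|)^{-3/2}\,ds\ \in(-2,2)
\]
increases by at least $\eps A/6$ at that step.

So each line has at most $24/(\eps A)$ $\alpha$-rough points. Only $O(\eps^{1-m})$ lines meet $U\cap\eps\ZZ^m$. We can thus fix $A$, independently of $n$, so that at least half of the lattice points in $U$ are rough for no $\alpha$. At those points
\begin{equation}\label{eq:narrow}
W:=\textstyle\sum_\alpha W_\alpha\lesssim(1+|u|)^{3/2}.
\end{equation}

\emph{Step 3: a narrow posterior is near the estimate.} Let $b$ bound $|\delta_n|$ on $U$ for all large $n$, and put $\gamma=\frac14[2\kappa(3+b)]^{-Q}$. For large $n$, some lattice point $x\in U$ satisfies both \eqref{eq:narrow} and $\Gamma_n(x)\le\gamma$; for type I this uses \eqref{eq:small}. If $M(x)\le1$ we are done. Otherwise, writing $v_0=\delta_n(x)$,
\begin{equation}\label{eq:nearbayes}
\EE_x[\ell(v_0)-\ell(v)]\le\gamma\qquad(v\in C_n).
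\end{equation}
Let $\bar\theta=\EE_x\theta\in C_n$ and $\Delta=|\bar\theta-v_0|$. Suppose $\Delta\ge1$, and take $v=v_0+(\bar\theta-v_0)/\Delta$. On the event $|\theta-\bar\theta|\le\Delta/(4\kappa^2)$ we have
\[
\|\bar\theta-\theta\|\le\frac\Delta{4\kappa},\quad \|v_0-\theta\|\ge\frac\Delta{2\kappa},\quad 1+|\theta|\le(3+b)\Delta .
\]
On this event, convexity gives
\[
\ell(v_0)-\ell(v)\ge[\ell(v_0)-\ell(\bar\theta)]/\Delta\ge2\gamma .
\]
Off the event, $|\ell(v_0)-\ell(v)|\lesssim1$. By \eqref{eq:nearbayes}, the event must fail with probability bounded away from zero. Chebyshev's inequality and \eqref{eq:compare} then give $\Delta^2\lesssim\EE_x|\theta-\bar\theta|^2\lesssim W$.

Whether or not $\Delta\geq 1$, we conclude from \eqref{eq:compare} and \eqref{eq:narrow} that
\[
|u|^2\lesssim\EE_x|\theta|^2\lesssim1+W\lesssim(1+|u|)^{3/2}.
\]
So $|u|\lesssim1$ and $\EE_x|\theta|^2\lesssim1$. At least half of the posterior therefore lies in a fixed ball of $\theta$'s, on which $|\xi|\lesssim1$ for large $n$. Thus $M(x)\le2\int_{\rm ball}e^{x\cdot\xi}d\nu_n\lesssim1$.

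\emph{Step 4: the limit.} Given $r>0$, apply this to the cubes $\{r\le s_ix_i\le r+1\ \forall i\}$, $s\in\{\pm1\}^m$, obtaining points $x^s$. Since $e^{r|\xi|}\le\sum_se^{x^s\cdot\xi}$,
\begin{equation}\label{eq:expmom}
\limsup_n\int e^{r|\xi|}\,d\nu_n<\infty\quad\text{for every }r.
\end{equation}
The same holds for $\theta$, because $|\theta|\lesssim|\xi|$ by \eqref{eq:compare}. As $\Lambda$ is compact, a subsequence converges weakly to a probability measure $\nu$. It is carried by $C\times\Lambda$ and has all exponential moments.

Given $x\in\RR^m$ and $v\in C$, choose $v_n\in C_n$ with $v_n\to v$, and choose $x_n\to x$ with $\Gamma_n(x_n)\to0$. For type I, \eqref{eq:small} provides such lattice points $x_n$. The functions $[\ell(v_n)-\ell(\delta_n(x_n))]e^{x_n\cdot\xi}$ have $\nu_n$-integrals at least $-\Gamma_n(x_n)$. They converge to the integrand of \eqref{eq:cert2} uniformly for bounded $\theta$, and they are uniformly integrable by \eqref{eq:expmom}. So $\nu$ satisfies \eqref{eq:cert2}.
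\end{proof}

The next lemma is what separates trace distance from absolute error. By a hyperplane we mean a subspace of $V$ of codimension one. Call a hyperplane $T$ a \emph{crease} of a norm if the norm, as a function on $V$, fails to be differentiable on a set of positive Lebesgue measure in $T$.

\begin{lemma}\label{lem:crease}
A norm on $V$ has at most countably many creases. A unitarily invariant norm has none.
\end{lemma}

\begin{proof}
The set where a convex function on $\RR^k$ is not differentiable has $\sigma$-finite $(k-1)$-dimensional Hausdorff measure \cite{Anderson}. Distinct hyperplanes overlap in null sets, so only countably many of them meet this set in positive measure.

Now write a hyperplane as $T=\{v:\Tr(Xv)=0\}$, with $X\neq0$ traceless and Hermitian. The unitary orbit of $X$ is connected and is not a point, so it is uncountable. At most two of its elements define the same hyperplane. If $T$ were a crease of a unitarily invariant norm, its uncountably many conjugates would be creases too.
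\end{proof}

\begin{lemma}\label{lem:half}
Let $H\subset V$ be a closed half-space whose boundary is a hyperplane $T$. Then $H$ has no certificate.
\end{lemma}

\begin{proof}
Suppose it has one. Let $e\in H$ be the unit normal to $T$ for $\ip\cdot\cdot$, and write $\theta=\eta+se$ with $\eta\in T$ and $s\ge0$.

\emph{Step 1: an exponential certificate.} We use a fixed-point method known from the theory of translation-invariant cones of positive functions \cite{Choquet,Furstenberg}. The normalized certificates for $H$ form a convex set, which is weakly compact by Lemma~\ref{lem:compact}. For $y\in T$, let $\tau_y\pi$ be the image of $\pi$ under $\theta\mapsto\theta-y$. On normalized certificates, $\tau_y$ acts by shifting, multiplying by a positive continuous function of at most exponential growth, and renormalizing. By the moment bound in Lemma~\ref{lem:compact}, this map and its normalizing factor are continuous.

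Take a basis $\{y_i\}$ of $T$. The Schauder-Tychonoff fixed-point theorem gives a certificate with $\tau_{y_1}\pi=\lambda_1\pi$ for some $\lambda_1>0$. The normalized certificates obeying this equation, with this $\lambda_1$, again form a compact convex set preserved by every $\tau_y$. Repeating the argument gives a certificate with $\tau_{y_i}\pi=\lambda_i\pi$ for all $i$.

Choose $a\in T$ with $e^{\ip a{y_i}}=\lambda_i$. Then $y\mapsto e^{-\ip ay}\tau_y\pi$ is periodic. Its average over a period cell is a certificate $\pi'$ with $\tau_y\pi'=e^{\ip ay}\pi'$ for all $y\in T$. By uniqueness of Lebesgue measure,
\[
\pi'=\exp\!\big(\ip a\eta+s^2/2\big)\,d\eta\;\mu(ds)\,\mu_s(dL).
\]
Here $\mu$ is a nonzero finite measure on $[0,\infty)$ with all exponential moments, and the $\mu_s$ are probability measures on $\Lambda$.

\emph{Step 2: the averaged loss.} Let $Z$ be the Gaussian vector in $T$ with density proportional to $\varphi$, and put
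\[
\Psi_s(v)=\int\EE\,L(v+Z)\,\mu_s(dL),\qquad v\in V .
\]
By \eqref{eq:cert}, for every real $t$ the point $\Pi_H(te)$ minimizes
\[
\Phi_t(v)=\int\Psi_s(v-a-se)\,\mu^t(ds)
\]
over $H$, where $\mu^t\propto\exp(ts)\mu$ is a probability measure.

The functions $\Psi_s$ are convex and even, with polynomial growth uniform in $s$. Gaussian smoothing makes them differentiable along $T$. Writing $\Psi_s'(v;z)$ for the one-sided directional derivative, we also have
\begin{equation}\label{eq:psi}
\Psi_s(v)>\Psi_s(0)\ \text{ for }v\ne0,\qquad \Psi_s'(0;e)=0 .
\end{equation}
The first property holds because $L(Z+v)+L(Z-v)-2L(Z)$ is nonnegative, and is positive for $Z$ near $0$. For the second, Lemma~\ref{lem:crease} shows that $L$ is almost surely differentiable at $Z$. Its gradient is odd, and so has mean zero.

\emph{Step 3: data outside $H$.} For $t<0$ we have $\Pi_H(te)=|t|v_*$, where $v_*=\Pi_H(-e)$. The moments of $\mu^t$ are nondecreasing in $t$, so they and $\Phi_t(0)$ stay bounded as $t\to-\infty$. Jensen's inequality gives $\Psi_s(v)\ge|v|/\kappa-1$, so $\Phi_t(|t|v_*)\ge|t||v_*|/\kappa-O(1)$. Minimality forces $v_*=0$.

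Put $D_s(z)=\Psi_s'(-a-se;z)$. Since $0$ minimizes $\Phi_t$ over $H$,
\begin{equation}\label{eq:foc}
\int D_s(z)\exp(ts)\,\mu(ds)\ge0\qquad(z\in H,\ t<0).
\end{equation}
The function $D_s$ is sublinear on $V$ and linear on $T$. Taking $z=\pm a$ in \eqref{eq:foc}, and using uniqueness of Laplace transforms, gives $D_s(\pm a)=0$ for $\mu$-almost every $s$. For those $s$, sublinearity and convexity give
\[
sD_s(e)=D_s(a+se)\le\Psi_s(0)-\Psi_s(-a-se).
\]
Now apply \eqref{eq:psi}. If $s>0$, the right side is negative, so $D_s(e)<0$. If $s=0$, we must have $a=0$, and then $D_0(e)=0$. Taking $z=e$ in \eqref{eq:foc}, we conclude that $\mu$ is concentrated at $s=0$ and that $a=0$.

\emph{Step 4: data inside $H$.} It follows that $\Phi_1=\Psi_0$, whose only minimizer is $0$. But $\Pi_He=e\neq0$ must minimize $\Phi_1$ over $H$. This is a contradiction.
\end{proof}

At a state of corank at least two, the magnified state space is not a half-space. One more limit handles this.

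\begin{lemma}\label{lem:cone}
Let $C\subsetneq V$ be closed and convex, and suppose it contains a convex cone with vertex $0$ and nonempty interior in $V$. Then $C$ has no certificate.
\end{lemma}

\begin{proof}
Since $C$ is closed and convex, it is stable under adding vectors of the cone. Choose $v_1$ in the interior of the cone, and a complementary hyperplane $Y$. Then
\[
C=\{y+sv_1:\ y\in Y,\ s\ge h(y)\}
\]
for a convex function $h$. This function is finite because $C\ne V$, and it is Lipschitz because $v_1$ is interior to the cone.

For $z\in Y$, the functions $h(\cdot+nz)-h(nz)$ have a locally uniformly convergent subsequence. Their epigraphs are translates of $C$ containing $0$. If $C$ has a certificate, then by Lemma~\ref{lem:compact} so does the epigraph of the limit.

The slope of $\lambda\mapsto h(\lambda z)$ is monotone and bounded, so the limit is linear on $\RR z$. Being finite and convex, it is then affine with the same slope on every parallel line. This property survives further translations and limits. Repeating the construction for each $z$ in a basis of $Y$ makes the function linear. Its epigraph is a half-space with a certificate, contrary to Lemma~\ref{lem:half}.
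\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first improve $\hat\rho$ near a single state. We claim that there are $B$, $c_0>0$ and $N_0$ with the following property. For every $N\ge N_0$ and every base point in $K$, in the local coordinates at that point, $\hat\rho$ can be changed on the box $|x|_\infty\le B$ so that the new estimator $\tilde\rho$ obeys
\begin{equation}\label{eq:gain}
R_L(\rho,\hat\rho)-R_L(\rho,\tilde\rho)\ge c_0N^{(m-q)/2}\Pr(f^\circ|\rho)\,\omega
\end{equation}
for all regular $\rho$ and all $L\in\Lambda$.

Suppose not. Then for every $n$ the property fails with $B=n$ and $c_0=1/n$, at some $N_n\ge n$ and some base point $\sigma_n\in K$. Pass to a subsequence with $\sigma_n\to\sigma$ and $C_n\to C$. Write $\tilde\rho=\sigma_n+\eps\tilde\delta$. By \eqref{eq:lik}, inequality \eqref{eq:gain} is equivalent to
\begin{equation}\label{eq:feas}
\frac1n+\eps^m\sum_xw_n(x)e^{x\cdot\xi}\big[\ell(\tilde\delta(x))-\ell(\delta_n(x))\big]\le0,
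\end{equation}
where the sum runs over datasets in the box.

For each $(\theta,L)$, the left side is continuous and convex in $\tilde\delta$, which ranges over a finite product of copies of the compact set $C_n$. The inequalities have no common solution, so by compactness some finite subfamily has none. By the minimax theorem, some convex combination of these finitely many left sides is positive for every $\tilde\delta$. Let $\nu_n$ be its weights. Choosing each $\tilde\delta(x)$ to attain the supremum in \eqref{eq:regret} gives
\[
\eps^m\sum_xw_n(x)\Gamma_n(x)<1/n .
\]
By \eqref{eq:stirling}, $w_n$ is bounded away from zero on each bounded set. So $(\nu_n)$ has type I, and Lemma~\ref{lem:compact} yields a certificate for $C$.

Each $\sigma_n$ is rank-deficient, so each $C_n$ lies in a half-space of $V$ with $0$ on its boundary. Hence $C\ne V$. Also, for every $\lambda>0$, the set $C_n$ contains $\lambda(S-\sigma_n)$ when $n$ is large. So $C$ contains the cone generated by $S-\sigma$, which has nonempty interior in $V$. This contradicts Lemma~\ref{lem:cone} and proves the claim.

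Now choose a maximal set of base points in $K$ whose pairwise $|\cdot|_\infty$ distances exceed $(2B+2)N^{-1/2}$. Their boxes are disjoint. Let $\tilde\rho$ make all of the corresponding changes, so that the risk reductions add. By \eqref{eq:gain}, the risk drops strictly at every regular state. For large $N$, each changed dataset contains every outcome. It has probability zero under any nonregular state, where the risk is therefore unchanged. This proves (a).

A state within $N^{-1/2}$ of $K$ is regular for large $N$, and it lies within $O(N^{-1/2})$ of some base point. By \eqref{eq:stirling}, \eqref{eq:gain} and $\omega\ge1$, its risk drops by at least a constant times $N^{-q/2}$. By Lemma~\ref{lem:local}(i),
\[
R_L(\rho,\hat\rho)=O(\EE|f-\rho|^q)=O(N^{-q/2}).
\]
Both estimates are uniform in $\rho$ and $L$, which proves (b).
\end{proof}

Unitary invariance served only to exclude creases. For a single norm we can avoid the creases instead. This also covers process tomography of channels on $\mathbb C^d$. There each setting $j$ prepares an input state $\rho_j$ and measures a POVM $\{E_{jk}\}$ on the output, $N$ times.

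\begin{theorem}\label{thm:any}
Fix an informationally complete design for state or process tomography, and let the loss be any norm of the error. Then the MLE and each projection estimator are inadmissible for all sufficiently large $N$. In particular, this holds for process tomography in diamond norm.
\end{theorem}

\begin{proof}
For processes, let $S$ be the set of Choi matrices $J\ge0$ with $\Tr_{\rm out}J=I$, and let $V$ be the Hermitian matrices with $\Tr_{\rm out}v=0$. The probabilities $\Tr[J(\rho_j^{\sf T}\otimes E_{jk})]$ again embed $S$ affinely in $\RR^m$.

Consider the points $\sigma_\psi\in S$ proportional to $I-\proj\psi$. For states, let $\psi$ be any unit vector such that no effect is proportional to $\proj\psi$. For processes, let $\psi$ be any maximally entangled unit vector; no product operator is proportional to $\proj\psi$. In both cases $\sigma_\psi$ is regular.

The zero eigenvalue of $\sigma_\psi$ is simple, so $\sqrt N(S-\sigma_\psi)$ converges to the half-space $H_\psi=\{v\in V:\langle\psi|v|\psi\rangle\ge0\}$. Its Hilbert-Schmidt normal is $\proj\psi-I/\Tr I\in V$, so these half-spaces have uncountably many distinct boundaries. By Lemma~\ref{lem:crease}, we can choose $\psi$ so that $\partial H_\psi$ is not a crease of the given norm.

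Now repeat the proof of Theorem~\ref{thm:main}, with $K=\{\sigma_\psi\}$ and with $\Lambda$ consisting of this norm alone. Lemmas~\ref{lem:local} and \ref{lem:compact} use only compactness and convexity of $S$. Failure of \eqref{eq:gain} would therefore give a certificate for $H_\psi$. The proof of Lemma~\ref{lem:half} excludes this, since it invokes Lemma~\ref{lem:crease} only for $T=\partial H_\psi$.
\end{proof}

\noindent\emph{Comment:} The set $K$ in Theorem~\ref{thm:main} may mix states of all ranks below $d$. It can contain all pure states except a set of arbitrarily small Haar measure. The constant $c$ depends on $K$, $Q$, the design and the type of estimator, but not on $N$ or on the norm. Thus MLE can be beaten at leading order near these states without giving up any accuracy elsewhere.

\medskip
\noindent\textbf{Examples:} Three examples, all for trace distance, show why the theorems take this form.

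First, the threshold $N_0$ cannot be dropped. Measure each of the three Pauli operators once on a qubit, with outcomes $s\in\{\pm1\}^3$. The MLE is the Bloch vector $s/\sqrt3$, and trace distance is half the Euclidean distance between Bloch vectors. Put the uniform prior on the eight possible estimates. Given $s$, a point that differs from $s/\sqrt3$ in $k$ signs has posterior probability $p^{3-k}(1-p)^k$, where $p=(1+1/\sqrt3)/2$. The unit vector from $s/\sqrt3$ toward that point has inward radial component $\sqrt{k/3}$. By symmetry, the weighted sum of these seven unit vectors is radial. Its length is
\[
\sum_{k=1}^3\binom3kp^{3-k}(1-p)^k\sqrt{k/3}<0.33<p^3 .
\]
The atom at $s/\sqrt3$ outweighs this pull, so the posterior risk, which is convex, increases in every direction from $s/\sqrt3$. The MLE is therefore the unique Bayes estimator, and it is \emph{admissible}.

Second, the criterion of Ref.~\cite{FBK} does not carry over to trace distance, even for large $N$. Take any informationally complete design, and the uniform prior on two regular pure states and $I/d$. For large $N$, each of the three has posterior probability above $1/2$ on some dataset that contains every outcome. By the triangle inequality, every Bayes estimator reports that state on that dataset. Among the Bayes estimators, which form a compact set, choose one with the least average risk for a prior of full support. Risks are continuous in $\rho$, so this estimator is admissible. Yet it reports two pure states and a mixed state on datasets that exclude exactly the same states. A proof for trace distance must use more about MLE than the ranks of its estimates.

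Third, Ref.~\cite{FBK} obtains better qubit estimators by \emph{hedging} \cite{Hedged}, which moves estimates toward $I/d$. For $d\ge3$ this is harmful at pure states. Let $\rho=\proj\psi$, and let $\sigma$ be an estimate at trace distance $\Delta>0$. Then $\rho-\sigma=\Delta\proj\phi-X$, where $X\ge0$, $X\phi=0$ and $\Tr X=\Delta$. If $\chi$ is a unit vector orthogonal to $\psi$ in the span of $\psi$ and $\phi$, then
\[
0\le\langle\chi|\sigma|\chi\rangle\le\Delta\big(1-2|\langle\chi|\phi\rangle|^2\big).
\]
Hence $|\langle\psi|\phi\rangle|^2\ge1/2$, and so $\langle\phi|\sigma|\phi\rangle\ge1/2-\Delta$. Testing with $\proj\phi$ shows that $\sigma_h=(1-h)\sigma+hI/d$ obeys
\[
\tfrac12\|\rho-\sigma_h\|_1\ge\Delta+h\left(\tfrac12-\tfrac1d-\Delta\right).
\]
For $d\ge3$, every estimate at distance less than $1/6$ from a pure true state is made strictly worse by any amount of such mixing.

\medskip
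\noindent\textbf{Discussion:} The trace distance question of Ref.~\cite{FBK} has a two-part answer. Reporting both pure and mixed states does not make an estimator inadmissible. MLE and its least-squares relatives are nevertheless inadmissible for all large $N$, because near the boundary they behave like projections, and no prior makes such a projection a Bayes rule. Since the prior in our argument also ranges over losses, the improvement does not require agreeing on a norm first.

The result has limits. The constants $c$ and $N_0$ come from compactness, and we have no numerical values for them. The dominating estimator is assembled from solutions of the convex feasibility problem \eqref{eq:gain}, and is not given by a formula. Infidelity and relative entropy are not in $\Lambda$, so we do not claim that the same estimator improves them. At nonregular states, such as stabilizer states measured in all Pauli bases, our estimator only ties with MLE. Finding an explicit dominating estimator, and the largest attainable $c$ as a function of $d$, would show how much of this gain is available in practice.

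\end{document}
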